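# Bounded-Delay Asynchronous Block Iterations for Almost Linear Equations without Maximum-Norm Contraction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bhaya, Kaszkurewicz, and Mota showed that an asynchronous block iteration for $Ax=F(x)$, with $F$ block-diagonal and Lipschitz and with delays at most $d$, converges if a matrix $H$ of block norms has spectral radius below one. We prove convergence under a weaker, delay-dependent condition, which can hold when no block maximum norm is contracted. We then find the threshold for typical large blocks. Fix the number of processors, a smooth $F$, and a starting point, with data polynomially bounded in the smallest block dimension $s$, and rotate the off-diagonal blocks independently at random. This leaves $H$ unchanged. If a root-sum-of-squares condition holds with a fixed margin and the block norms are bounded, then with probability $1-e^{-cs}$ the iteration converges for all delay patterns with $d+1\le cs/\log^2 s$ simultaneously. For $m$ equally coupled processors, the admissible coupling grows by a factor of at least $\sqrt{m-1}$. Orthogonal blocks show that neither the threshold nor the power of $s$ can be improved.

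## 1. INTRODUCTION

In an asynchronous iteration each processor works with whatever data have reached it. This saves waiting time, but the known convergence guarantees are much more restrictive than those for synchronous methods. For linear iterations with scalar components the restriction is unavoidable: convergence under all delays requires $\rho(|B|)<1$, where $B$ is the iteration matrix (Chazan and Miranker, 1969).

We study block iterations for the almost linear equation $Ax=F(x)$. The main theorem of Bhaya, Kaszkurewicz, and Mota (1991), cited below as BKM, gives convergence under bounded delays when $\rho(H)<1$, where $H$ collects the block norms of the iteration matrix and the Lipschitz constants of $F$. The other available conditions are mainly of three kinds:

(a) The operator contracts a block maximum norm, or a nested family of product sets (El Tarazi, 1982; Bertsekas, 1983; Frommer and Szyld, 2000). Reber and Webb (2020) and Feyzmahdavian and Johansson (2023) give recent versions. These conditions yield convergence for every delay bound, so they cannot profit from a given one.

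(b) Components are selected at random, and a step size or coupling parameter is restricted in terms of the delay (Peng et al., 2016; Carson and Ma, 2026).

(c) For linear problems, the joint spectral radius of a family of augmented matrices is less than one (see Jungers, D'Innocenzo, and Di Benedetto, 2014). This is an exact restatement of stability, but it gives no explicit threshold.

In Section 2 we show that, when the blocks are large compared with the delay bound, conditions of type (a) typically understate the admissible coupling by a wide margin. Theorem 2.1 is a deterministic criterion that contains the theorem of BKM. Theorem 2.2 treats randomly rotated blocks, a given smooth $F$, and a given starting point. It replaces sums of operator norms by root sums of squares of normalized Frobenius norms, with no damping and with delays almost as large as the block dimension. Theorem 2.4 shows that this is sharp. Theorem 2.5 treats random orthogonal blocks, including symmetric couplings, for fixed $d$ and all $F$ with small Lipschitz constants.

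Section 3 works out an example, including explicit nonrandom matrices for which condition (a) fails. Section 4 lists the limitations and open questions. The probabilistic tools are in two appendices.

## 2. CONVERGENCE CONDITIONS THAT USE THE DELAY BOUND

Let $\mathbb R^n=\mathbb R^{n_1}\times\cdots\times\mathbb R^{n_m}$, $m\ge2$. Each factor has a norm, and matrices have the induced norms. Consider

$$Ax=F(x),\qquad A=M-N, \tag{1}$$

where $M=\operatorname{diag}(M_1,\dots,M_m)$ is nonsingular and $N=(N_{ij})$.

**Assumption 1 (Block-diagonal Lipschitz nonlinearity).** On a nonempty closed set $D=D_1\times\cdots\times D_m$, the component $F_i$ depends only on $x_i$ and has Lipschitz constant $l_i$.

The solutions of (1) are the fixed points of the operator $G$ given by

$$G_i(x)=\sum_jB_{ij}x_j+f_i(x_i),\qquad B_{ij}=M_i^{-1}N_{ij},\qquad f_i=M_i^{-1}F_i. \tag{2}$$

**Assumption 2 (Invariant domain).** $G(D)\subset D$.

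**Assumption 3 (Bounded delays).** The integers $d^i_j(k)$ satisfy $k-d\le d^i_j(k)\le k$.

We call such a family of integers a *pattern*, and take it to be defined for all $k\in\mathbb Z$. A *run* is a solution of

$$x_i(k+1)=\sum_jB_{ij}x_j(d^i_j(k))+f_i\big(x_i(d^i_i(k))\big),\qquad k\ge0, \tag{3}$$

with initial data $x(-d),\dots,x(0)\in D$. Runs remain in $D$. The matrix of BKM is

$$H=(h_{ij})=H_0+L,\qquad H_0=(\|B_{ij}\|),\qquad L=\operatorname{diag}(\lambda_i),\qquad \lambda_i=\|M_i^{-1}\|\,l_i. \tag{4}$$

For a positive vector $v\in\mathbb R^m$ put $\|x\|_v=\max_i\|x_i\|/v_i$. For a nonnegative $m\times m$ matrix $X$ put $\|X\|_v=\max_i(Xv)_i/v_i$.

Our starting point is a count. Substituting (3) into itself $t$ times produces exponentially many products of blocks, but they act on at most $td+1$ past values of each component. Products acting on the same value can be added before norms are taken.

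Accordingly, let $\Phi^0_{ij}(k,\tau)$ be $I$ if $(i,k)=(j,\tau)$ and $0$ otherwise, and let

$$\Phi^{t+1}_{ij}(k+1,\tau)=\sum_lB_{il}\,\Phi^t_{lj}(d^i_l(k),\tau). \tag{5}$$

Then $\Phi^t_{ij}(k,\tau)=0$ unless $k-t(d+1)\le\tau\le k-t$. Define

$$(\Gamma_t)_{ij}=\max_{\text{patterns}}\ \sum_\tau\|\Phi^t_{ij}(k,\tau)\|. \tag{6}$$

The maximum involves finitely many cases and does not depend on $k$. We have $\Gamma_0=I$, $\Gamma_1=H_0$, and $\Gamma_t\le H_0^t$. For $T\ge1$ put

$$H_T=\Gamma_T+\sum_{t=0}^{T-1}\Gamma_tL,\qquad \nu=T(d+1). \tag{7}$$

Suppose that $\rho(H_T)<1$, and choose $v>0$ and $0<q<1$ with $H_Tv\le qv$. Let $e$ be the difference of two runs with the same pattern, extended by zero for $k<-d$. Put $E(k)=\|e(k)\|_v$, $E_0=\max_{-d\le k\le0}E(k)$, and

$$u_i(k)=e_i(k)-\sum_jB_{ij}e_j(d^i_j(k-1)),\qquad k\in\mathbb Z.$$

For $k\ge1$ we have $\|u_i(k)\|\le\lambda_i\|e_i(d^i_i(k-1))\|$. For $k\le0$ we have $\|u(k)\|_v\le(1+\|H_0\|_v)E_0$. Induction on $T$, using (5), gives the variation-of-constants formula

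$$e_i(k)=\sum_{j,\tau}\Phi^T_{ij}(k,\tau)e_j(\tau)+\sum_{t=0}^{T-1}\sum_{j,\tau}\Phi^t_{ij}(k,\tau)u_j(\tau). \tag{8}$$

A term $u_j(\tau)$ with $\tau\le0$ occurs only if $k\le\nu$. Taking norms, we obtain

$$E(k)\le q\max_{k-\nu\le\tau<k}E(\tau)+(1-q)\kappa E_0\mathbf 1_{\{k\le\nu\}},\qquad \kappa=\frac{1+\|H_0\|_v}{1-q}\sum_{t=0}^{T-1}\|\Gamma_t\|_v. \tag{9}$$

Induction on $k$ gives $E(k)\le\kappa E_0$ for all $k$. Induction over intervals of length $\nu$ then gives

$$E(k)\le\kappa\,q^{\lceil k/\nu\rceil-1}E_0,\qquad k\ge1. \tag{10}$$

Apply (10) to the synchronous runs starting at $y\in D$ and at $G(y)$. The increments of $G^k(y)$ are summable, so this sequence converges to a fixed point $x^*\in D$, and

$$\|x^*-y\|_v\le\Big(1+\frac{\kappa\nu}{1-q}\Big)\|G(y)-y\|_v. \tag{11}$$

A fixed point is a constant run for every pattern. Hence (10) also gives uniqueness, and convergence of every run. This proves our first result.

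**Theorem 2.1.** *Let Assumptions 1–3 hold, and suppose that $\rho(H_T)<1$ for some $T\ge1$. Then (1) has exactly one solution $x^*$ in $D$, and every run converges to it. The error $E(k)=\|x(k)-x^*\|_v$ satisfies (10).*

**Comment 1.** Since $H_1=H$, the case $T=1$ is Theorem 2.1 of BKM, except that the unique fixed point need not be assumed. Their condition implies ours for every $T$. Indeed, if $Hv\le qv$ with $q<1$, then

$$H_Tv\le H_0^Tv+\sum_{t<T}H_0^t(qv-H_0v)\le qv.$$

Section 3 shows that the converse fails already for $T=2$.

We next ask how much cancellation occurs in a typical problem. From now on all norms on the factors are Euclidean, and $s=\min_in_i$. The *rotated problem* is obtained by replacing each $B_{ij}$, $i\ne j$, with

$$R_{ij}=U_{ij}B_{ij}V_{ij}, \tag{12}$$

where all the $U_{ij}\in O(n_i)$ and $V_{ij}\in O(n_j)$ are independent and Haar distributed. Thus $N_{ij}$ becomes $M_iR_{ij}$, while $M$, the $N_{ii}$, and $F$ are kept. The singular values of each block of the iteration matrix are unchanged, and so is $H$.

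Let $\sigma_{ij}=\|B_{ij}\|_F/\sqrt{n_j}$, where $\|\cdot\|_F$ is the Frobenius norm. When all $h_{ii}<1$, define the matrix $S$ by

$$S_{ii}=0,\qquad S_{ij}=\frac{\sigma_{ij}^2}{(1-h_{ii})^2}\quad(i\ne j). \tag{13}$$

We have $\rho(S)<1$ if and only if $Sw<w$ for some $w>0$. With $v_i=\sqrt{w_i}$, this says that, for some $v>0$ and $0<\theta<1$,

$$h_{ii}v_i+\Big(\sum_{j\ne i}\sigma_{ij}^2v_j^2\Big)^{1/2}\le\theta v_i\qquad\text{for all }i. \tag{14}$$

The condition $\rho(H)<1$ is the same inequality with the square root replaced by the larger quantity $\sum_{j\neq i}h_{ij}v_j$.

**Assumption 4 (Smoothness and size of the data).** $D=\mathbb R^n$, each $f_i$ is differentiable, and a starting point $x^0$ is given. The number $\Lambda\ge n$ bounds all $\|x_i^0\|$, all $\|f_i(0)\|$, and the Lipschitz constants of the derivatives $f_i'$. These data do not depend on the rotations.

**Theorem 2.2.** *Let Assumptions 1 and 4 hold, with all $h_{ii}<1$ and $\rho(S)<1$. Choose $v,\theta$ as in (14) and a number $b$ such that $1\le v_i\le b$ and $\|B_{ij}\|\le b$. There are $c,C>0$, depending only on $m,b,\theta$, with the following property. If*

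$$(d+1)\log^2\Lambda\le cs, \tag{15}$$

*then, with probability at least $1-e^{-cs}$, the rotated problem has a solution $x^*$ such that*

$$\|x(k)-x^*\|_v\le C\Lambda\,e^{-ck/(d+1)},\qquad k\ge0, \tag{16}$$

*holds simultaneously for all patterns with bound $d$, both*

*(a) for the run with $x(-d)=\cdots=x(0)=x^0$, and*

*(b) for every run whose initial data are within $\Lambda^{-7}$ of $x^*$ in $\|\cdot\|_v$.*

*If $F$ is affine, then on the same event all runs converge to $x^*$.*

*Proof.* Constants $C$ depend only on $m,b,\theta$ and may change from line to line. Put

$$\bar\theta=\frac{1+\theta}2,\qquad T=\Big\lceil\frac{12\log\Lambda}{\log(1/\bar\theta)}\Big\rceil,\qquad \nu=T(d+1).$$

Since $\Lambda\ge\max(s,2)$, a small $c$ in (15) ensures that $\nu\le\Lambda$ and that $\Lambda$ exceeds any prescribed constant. Let $G$ denote the rotated operator. The map $g_i(x_i)=B_{ii}x_i+f_i(x_i)$ has Lipschitz constant $h_{ii}$.

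*Step 1: a finite family of computations.* Fix the values of a pattern for $0\le k<\nu$, an index $j$, and a coordinate vector $\xi\in\mathbb R^{n_j}$. Consider the computation that forms:

1. the iterates $y(t)=G^t(x^0)$ for $t\le T+1$;
2. the values $x(1),\dots,x(\nu)$ of the run in (a);
3. the vectors $\Phi^t_{ij}(k,0)\xi$ for all $i$, $t\le T$, and $0\le k\le\nu$, using (5) with $B$ replaced by $J=G'(\tilde x)$, where $\tilde x=y(T)$.

Here $J_{il}=R_{il}$ for $i\ne l$, and $J_{ii}=g_i'(\tilde x_i)$ is known after the first stage and has norm at most $h_{ii}$. The vectors of the third stage vanish for $k<0$. Neither $\tilde x$ nor $J$ depends on the pattern or on $\xi$.

This computation uses the random blocks only through at most $4m^2T\nu\le C(d+1)\log^2\Lambda$ matrix-vector products. There are $n(d+1)^{m^2\nu}$ such computations, and the logarithm of this number is also at most $C(d+1)\log^2\Lambda$.

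Apply Lemma A1 with $\varepsilon=(1-\theta)/(2b)$ to each computation. For small $c$, a union bound shows that, with probability at least $1-e^{-cs}$, its conclusion holds for all of them. We work on this event. By (14), in each computation and for every $a\ge0$,

$$h_{ii}av_i+\Big\|\sum_{l\ne i}R_{il}z_l\Big\|\le\bar\theta av_i\qquad\text{if }z_l\in Z_{il},\ \|z_l\|\le av_l. \tag{17}$$

Here $Z_{il}$ is the span of the vectors to which that computation applies $R_{il}$.

*Step 2: consequences of (17).* For $1\le t\le T$ we have $y_l(t)-y_l(t-1)\in Z_{il}$. Therefore

$$\|y(t+1)-y(t)\|_v\le\bar\theta\,\|y(t)-y(t-1)\|_v.$$

Also $\|y(1)-y(0)\|_v\le C\Lambda$ and $\bar\theta^T\le\Lambda^{-12}$. With $\delta=G(\tilde x)-\tilde x$, it follows that

$$\|\delta\|_v\le C\Lambda^{-11},\qquad\|\tilde x-x^0\|_v\le C\Lambda. \tag{18}$$

Similarly $x_l(d^i_l(k))-\tilde x_l\in Z_{il}$ for $0\le k<\nu$, so that

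$$\|x(k+1)-\tilde x\|_v\le\bar\theta\max_{k-d\le\tau\le k}\|x(\tau)-\tilde x\|_v+\|\delta\|_v.$$

By induction,

$$\|x(k)-\tilde x\|_v\le C\Lambda\bar\theta^{\lceil k/(d+1)\rceil}+C\Lambda^{-11},\qquad -d\le k\le\nu. \tag{19}$$

Finally, (17) and induction on $t$ give $\|\Phi^t_{ij}(k,0)\xi\|\le\bar\theta^tv_i$. This holds for every coordinate vector, so $\|\Phi^t_{ij}(k,0)\|\le\sqrt n\,\bar\theta^tv_i$. The set of patterns is invariant under time shifts. Hence the matrices (6) belonging to $J$ satisfy

$$\|\Gamma_t\|_v\le mb(td+1)\sqrt n\,\bar\theta^t\le C(t+1)\Lambda^{3/2}\bar\theta^t,\qquad t\le T. \tag{20}$$

*Step 3: passage to infinite time.* Let $\pi_i$ be the nearest-point projection onto the ball of radius $\Lambda^{-4}$ about $\tilde x_i$. Define

$$\phi_i(x_i)=g_i(x_i)-g_i(\tilde x_i)-J_{ii}(x_i-\tilde x_i),$$

$$\bar G_i(x)=G_i(\tilde x)+\sum_jJ_{ij}(x_j-\tilde x_j)+\phi_i(\pi_ix_i).$$

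Then $\bar G=G$ on the product of these balls. The operator $\bar G$ has the form (2) on $\mathbb R^n$, with linear part $J$. Its nonlinear part has Lipschitz constants at most $\Lambda\cdot\Lambda^{-4}=\Lambda^{-3}$.

By (20), the matrix (7) for $\bar G$ satisfies

$$\|H_T\|_v\le C(T+1)\Lambda^{-21/2}+C\Lambda^{-3/2}\le\Lambda^{-1}.$$

Thus Theorem 2.1 applies to $\bar G$ with $q=\Lambda^{-1}$ and $\kappa\le C\Lambda^{3/2}\le\Lambda^2$. By (11) and (18), its fixed point satisfies

$$\|x^*-\tilde x\|_v\le C\Lambda^{-8}\le\tfrac12\Lambda^{-7}.$$

In particular, $G(x^*)=x^*$.

By (10), a run of $\bar G$ with initial data as in (b) satisfies

$$\|x(k)-x^*\|_v\le\Lambda^{-4-\lceil k/\nu\rceil},\qquad k\ge1. \tag{21}$$

It stays in the balls, because $b(\Lambda^{-5}+\Lambda^{-7})\le\Lambda^{-4}$. It is therefore the run of $G$ with the same data. Since $\Lambda^{-1/\nu}\le e^{-c/(d+1)}$ for small $c$, this proves (b).

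For the run in (a), inequality (19) gives (16) up to time $\nu$. It also places $x(\nu-d),\dots,x(\nu)$ within $\Lambda^{-7}$ of $x^*$. From then on (21) applies with $k-\nu$ in place of $k$, which proves (a). For affine $F$ the error equation is linear, so the last assertion follows from (b) by scaling. ∎

**Comment 2.** The delays in Theorem 2.2 are not random. They may be chosen with full knowledge of the matrix. If $\Lambda$ is polynomial in $s$, then (15) permits $d$ of order $s/\log^2s$. The Lipschitz constants of $F$ enter (14) through the same numbers $h_{ii}$ as in BKM, so they need not decrease as $s$ or $d$ grows.

**Corollary 2.3.** *Let $0<\omega<2/(1+\theta)$. Replace the right side of (3) by $\omega$ times itself plus $(1-\omega)x_i(d^i_i(k))$. Then Theorem 2.2 holds with $2\Lambda$ in place of $\Lambda$ and with constants depending also on $\omega$.*

*Proof.* The data $(1-\omega)I+\omega B_{ii}$, $\omega B_{ij}$, and $\omega f_i$ have the same fixed points. They satisfy (14) with $|1-\omega|+\omega\theta<1$ in place of $\theta$. ∎

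The next result shows that neither the threshold nor the range of delays can be substantially improved. It is deterministic. As in the argument of Chazan and Miranker (1969), the delays are used to select signs.

**Theorem 2.4.** *Let $n_i=s$, $M=I$, $N_{ii}=0$, and $F_i(x_i)=h_{ii}x_i$ with $0\le h_{ii}<1$. Let $N_{ij}=h_{ij}O_{ij}$ for $i\ne j$, where the $O_{ij}$ are arbitrary orthogonal matrices.*

*(a) If $\rho(S)>1$, there is an unbounded run whose delay bound depends only on $H$. If all $h_{ii}=0$, then $d=2$ suffices.*

*(b) Let $m\ge3$, all $h_{ii}=0$, and $h_{ij}=h=(m-1)^{-1/r}$ for $i\ne j$, where $r>1$. Then there is an unbounded run with $d\le4(4s)^{r/(2r-2)}$.*

*Proof.* Divide time into stages of $W$ steps. In each stage a processor computes a list of at most $W$ vectors, padded by repetition. If it uses only vectors from the preceding stage and its own earlier vectors from the current stage, all delays are at most $2W-2$. The first lists can be supplied as initial data.

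In both parts we start from lists containing $\pm z_i$ at processor $i$, produce lists containing a larger pair $\pm z_i'$, and repeat.

(a) Let $w\ge0$, $w\neq0$, satisfy $Sw=\rho(S)w$, and suppose that $\|z_j\|^2\ge aw_j$ for all $j$, with $a>0$. Averaging over signs shows that some choice of

$$y_i=\sum_{j\ne i}\pm h_{ij}O_{ij}z_j$$

satisfies $\|y_i\|^2\ge\sum_{j\ne i}h_{ij}^2\|z_j\|^2$. Let processor $i$ apply the map $z\mapsto h_{ii}z+y_i$ a total of $\ell$ times, starting at $\pm z_i$. It obtains

$$z_i'=\pm h_{ii}^\ell z_i+\frac{1-h_{ii}^\ell}{1-h_{ii}}\,y_i.$$

Choose the starting sign so that the two terms have a nonnegative inner product. Then

$$\|z_i'\|^2\ge(1-h_{ii}^\ell)^2\rho(S)\,aw_i.$$

Reversing all signs produces $-z_i'$, so $W=2\ell$ suffices. Choose $\ell$ such that $\min_i(1-h_{ii}^\ell)^2\rho(S)>1$. If all $h_{ii}=0$, take $\ell=1$.

(b) Put $\mu=m-1$, and let $T$ be the least integer with $(\mu h)^T\ge2\sqrt s$. A path of length $t$ is a sequence $p=(i_0,\dots,i_t)$ in which consecutive indices differ. Exactly $\mu^t$ such paths start at a given index, and $\mu^t$ end there.

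Suppose that all $\|z_j\|\ge a>0$. For a path of length $T$ put

$$y_p=B_{i_0i_1}\cdots B_{i_{T-1}i_T}z_{i_T},$$

so that $\|y_p\|\ge h^Ta$. A coordinate of a uniformly distributed unit vector in $\mathbb R^s$ has second moment $1/s$ and fourth moment at most $3/s^2$. By Hölder's inequality, its mean absolute value is at least $1/\sqrt{3s}$. Hence for each $i$ there is a unit vector $\zeta_i$ with

$$\sum_{p:\,i_0=i}|\langle \zeta_i,y_p\rangle|\ge\frac{(\mu h)^Ta}{\sqrt{3s}}\ge\frac{2a}{\sqrt3}.$$

With suitable signs $\epsilon_p$, the vector $z_i'=\sum_{p:\,i_0=i}\epsilon_py_p$ therefore has norm at least $2a/\sqrt3$.

To compute it, put $z^p=\epsilon_pz_{i_T}$ for paths of length $T$. For a shorter path $p$ ending at $l$, put

$$z^p=\sum_{j\ne l}B_{lj}z^{(p,j)}.$$

Then $z^{(i)}=z_i'$. In stage $t=1,\dots,T$, processor $l$ computes $\pm z^p$ for the paths of length $T-t$ ending at $l$. Thus $W=2\mu^{T-1}$ suffices. Since $\mu h=\mu^{1-1/r}$, minimality of $T$ gives $\mu^{T-1}<(4s)^{r/(2r-2)}$. ∎

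**Comment 3.** The class in Theorem 2.4 is preserved by the rotations (12), so the conclusion of Theorem 2.2 fails for every sample. In (b) we have $\rho(S)=(m-1)^{1-2/r}<1$ when $r<2$, and $r/(2r-2)\to1$ as $r\uparrow2$. Thus $s$ in (15) cannot be replaced by $s^{1+\varepsilon}$ for any $\varepsilon>0$.

Theorem 2.2 fixes $F$ and $x^0$ before the rotations are drawn, and it excludes symmetric couplings. For orthogonal blocks and fixed $d$ we can remove these restrictions, and the smoothness assumption, at the price of smaller Lipschitz constants. Let $H_0$ be a fixed nonnegative matrix with zero diagonal, let $n_i=s$, and let $B_{ii}=0$ and $B_{ij}=h_{ij}U_{ij}$ for $i\ne j$. We consider two cases.

(I) The $U_{ij}$ are independent Haar orthogonal matrices. Put $\beta=\rho(H_0\circ H_0)^{1/2}$, where $\circ$ is the entrywise product.

(II) $H_0$ is symmetric, the $U_{ij}$ with $i<j$ are independent Haar orthogonal matrices, and $U_{ji}=U_{ij}^{-1}$. Let $\beta$ be the norm of the weighted adjacency operator on the universal covering tree of the complete graph with edge weights $h_{ij}$.

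**Theorem 2.5.** *In either case suppose that $\beta<1$. There is $c>0$, depending only on $H_0$, such that for each fixed $d$ the following holds with probability tending to one as $s\to\infty$. For every $F$ satisfying Assumptions 1 and 2 with $\max_i\lambda_i\le c/(d+1)$, equation (1) has a unique solution in $D$, and all runs converge to it.*

*Proof.* Replace the independent Haar matrices by left translations by the generators of a free group $\mathbb F$. This turns $B$ into an operator $\mathcal B$ on $\ell^2(\{1,\dots,m\}\times\mathbb F)$ with nonnegative entries.

In case (I), distinct paths of length $t\ge1$ give distinct reduced words of length $t$. Lemma B2 gives

$$\|(\mathcal B^t)_{ij}\|\le(t+1)\big[((H_0\circ H_0)^t)_{ij}\big]^{1/2},$$

so $\rho(\mathcal B)\le\beta$. In case (II), $\mathcal B$ is the weighted adjacency operator of a covering of the complete graph. This covering has no cycles, because nonbacktracking paths give reduced words. Hence $\|\mathcal B\|=\beta$. In both cases $\|\mathcal B^t\|\le C\beta_1^t$, with $C$ and $0<\beta_1<1$ depending only on $H_0$.

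Under the same replacement, $\Phi^t_{ij}(k,\tau)$ becomes a partial sum of the nonnegative terms of $(\mathcal B^t)_{ij}$. Its norm is therefore at most $C\beta_1^t$.

Choose $T\ge1$ with $2mC(Td+1)\beta_1^T\le1/3$. Only finitely many polynomials occur as $\Phi^t_{ij}(k,\tau)$ with $t\le T$. By Lemma B1, with probability tending to one,

$$(\Gamma_t)_{ij}\le2C(td+1)\beta_1^t,\qquad t\le T.$$

The row sums of $H_T$ are then at most

$$\frac13+\frac{2mC(d+1)}{(1-\beta_1)^2}\max_i\lambda_i.$$

This is less than one for small $c$, and Theorem 2.1 applies. ∎

The Perron root of a matrix of variances is a familiar stability threshold for random systems *without* delays (May, 1972; Aljadeff, Stern, and Sharpee, 2015; Alt, Erdős, and Krüger, 2021). Partial updates with random matrices have been studied for message-passing algorithms by Çakmak and Opper (2021) and Rossetti, Nazer, and Reeves (2024). There the schedule is independent of the matrix, and the dimension tends to infinity before the number of steps does. Theorem 2.2 holds at finite dimension, for all time, and for all patterns at once.

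## 3. EXAMPLE: EQUALLY COUPLED PROCESSORS

Let $m\ge3$, $M=I$, $D=\mathbb R^n$, $N_{ii}=0$, and $N_{ij}=hO_{ij}$ for $i\ne j$, with $O_{ij}$ orthogonal and $0<h<1$. Let every $F_i$ have Lipschitz constant $\lambda$. The condition of BKM is $(m-1)h+\lambda<1$.

No better choice of norms can remove the restriction on $h$. If $(m-1)h>1$ and $F=0$, Theorem 2.4(b) gives an unbounded run for some finite delay bound. Every criterion that guarantees convergence for all delay bounds therefore fails. In particular, $G$ is not a contraction in any block maximum norm.

For an explicit case, take $O_{ij}=Q_j$, where $Q_1,\dots,Q_m$ is a Hurwitz–Radon family:

$$\Big\|\sum_la_lQ_lx\Big\|=\Big(\sum_la_l^2\Big)^{1/2}\|x\|\qquad\text{for all }a,x.$$

Such families exist for every $m$ in a suitable dimension (Radon, 1922). For $m=s=8$ one may take left multiplication by the octonion units.

By (5),

$$\Phi^2_{ij}(k,\tau)=h^2\Big(\sum_{l\in P_\tau}Q_l\Big)Q_j,$$

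where the sets $P_\tau$ partition $\{l:l\ne i,j\}$ into at most $2d+1$ classes. The Cauchy–Schwarz inequality gives $(\Gamma_2)_{ij}\le h^2\sqrt{(2d+1)(m-1)}$. Thus Theorem 2.1 applies whenever

$$h^2m\sqrt{(2d+1)(m-1)}+\lambda\big(1+(m-1)h\big)<1. \tag{22}$$

For $m=8$, $d=1$, $h=0.15$, and $\lambda=0.08$, the left side is below $0.99$, although $(m-1)h=1.05$ and $\rho(H)=1.13$. For fixed $d$ and sufficiently small $\lambda$, condition (22) admits $h$ of order $m^{-3/4}$ instead of $m^{-1}$.

Table 1 collects the results. Its last row uses the fact that the adjacency operator of the $(m-1)$-regular tree has norm $2\sqrt{m-2}$ (Kesten, 1959).

**TABLE 1.** Convergence conditions for equal couplings. The last two rows hold with high probability for large $s$.

| Couplings | Condition | Delays | $F$ and initial data |
|---|---|---|---|
| Any orthogonal (BKM) | $(m-1)h+\lambda<1$ | Any $d$ | All |
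| Hurwitz–Radon (Theorem 2.1) | (22) | As in (22) | All |
| Independent Haar (Theorem 2.2) | $\sqrt{m-1}\,h+\lambda<1$ | As in (15) | Given smooth $F$, given $x^0$ |
| Symmetric Haar (Theorem 2.5) | $2\sqrt{m-2}\,h<1$ and $\lambda\le c/(d+1)$ | Fixed $d$ | All |

## 4. CONCLUDING REMARKS

The condition $\rho(H)<1$ protects against an adversary who aligns the errors arriving from all neighbors. To keep them aligned in large blocks, the adversary typically needs many old values to choose from, and the delay bound limits the supply. Below the scale $d\approx s$, independently rotated contributions add in squares.

Theorems 2.2 and 2.5 concern random ensembles and do not certify a particular matrix, such as that of a given load-flow problem. Theorem 2.1 does, but direct evaluation of (6) is expensive unless $T$ is small.

Three questions are not settled here. The first is whether Theorem 2.2 holds for all starting points simultaneously when $F$ is nonlinear. The second is whether it has a symmetric analogue for the same range of delays. The third concerns the random version of Theorem 2.4(b) with $1<r<2$. Our results place the smallest destabilizing delay bound between constant multiples of $s/\log^2s$ and $s^{r/(2r-2)}$, and leave its exact order open.

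## APPENDIX A. ADAPTIVE PRODUCTS WITH ROTATED BLOCKS

A *computation of length $K$* forms at most $K$ products $R_{ij}z$ in succession. Each pair $(i,j)$ and each vector $z$ is a measurable function of the earlier products. Let $Z_{ij}$ be the span of the vectors to which $R_{ij}$ is applied.

The proof below uses the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). For its use with Haar matrices, see Fan (2022).

**Lemma A1.** *Let $R_{ij}$ be as in (12), with $\|B_{ij}\|\le b$ and $n_i\ge s$. For each $\varepsilon>0$ there is $c_0=c_0(\varepsilon,m,b)>0$ such that, for every computation of length $1\le K\le c_0s$, with probability at least $1-e^{-c_0s}$,*

$$\Big\|\sum_{j\ne i}R_{ij}z_j\Big\|\le\Big(\sum_{j\ne i}\sigma_{ij}^2\|z_j\|^2\Big)^{1/2}+\varepsilon\max_{j\ne i}\|z_j\|$$

*for all $i$ and all $z_j\in Z_{ij}$.*

*Proof.* We reveal the Haar matrices in $K$ rounds. Suppose that the next product is $R_{ij}z$. For each of the $V$ matrices, choose a unit vector orthogonal to the vectors previously chosen for that matrix, and reveal its image. For $V_{ij}$, use Gram–Schmidt so that $z$ lies in the span of the chosen vectors. Make undetermined choices by a fixed measurable rule. Now $B_{ij}V_{ij}z$ is known. Do the same for the $U$ matrices, with this vector in place of $z$. If the computation stops early, complete the $K$ rounds with $z=0$.

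By induction, conditionally on everything revealed, the matrices are independent, and each is uniform among the orthogonal matrices with the revealed images. Each new image is therefore uniform on the unit sphere orthogonal to the earlier images under the same matrix. This law does not depend on the chosen input.

Consequently the images form independent, uniformly distributed matrices $\tilde U_{ij}$ and $\tilde V_{ij}$, each with $K$ orthonormal columns. By construction,

$$V_{ij}Z_{ij}\subset\operatorname{range}\tilde V_{ij},\qquad R_{ij}Z_{ij}\subset\operatorname{range}\tilde U_{ij}.$$

Let $X$ be a fixed matrix with $p\ge s$ columns, and let $\zeta$ be uniform on the unit sphere of $\mathbb R^p$. Then $\mathbb E\|X\zeta\|\le\|X\|_F/\sqrt p$. Concentration of Lipschitz functions on the sphere (Vershynin, 2018, Theorem 5.1.4) gives

$$\mathbb P\big\{\|X\zeta\|>\|X\|_F/\sqrt p+\eta\|X\|\big\}\le2e^{-c_1\eta^2s},$$

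where $c_1>0$ is absolute. For $0<\eta\le1$, the unit sphere of $\mathbb R^K$ has an $\eta$-net with at most $(3/\eta)^K$ points. Hence a uniformly distributed $p\times K$ matrix $Y$ with orthonormal columns satisfies

$$\|XY\|\le\|X\|_F/\sqrt p+2\eta\|X\|,$$

except with probability at most $2(3/\eta)^Ke^{-c_1\eta^2s}$.

Apply this to $X=B_{ij}$, $Y=\tilde V_{ij}$. Apply it also, conditionally on $\tilde U_{ij}$, to $X=\tilde U_{ij}^{\top}$, $Y=\tilde U_{il}$, where $l\ne j$. If $K\le\eta^2s$, we obtain

$$\|B_{ij}\tilde V_{ij}\|\le\sigma_{ij}+2\eta b,\qquad\|\tilde U_{ij}^{\top}\tilde U_{il}\|\le3\eta$$

for all indices, except with probability at most $2m^3(3/\eta)^Ke^{-c_1\eta^2s}$. For $1\le K\le c_0s$ and sufficiently small $c_0$, this is at most $e^{-c_0s}$.

On the remaining event, expanding the square gives

$$\Big\|\sum_{j\ne i}R_{ij}z_j\Big\|^2\le\sum_{j\ne i}\sigma_{ij}^2\|z_j\|^2+8m^2b^2\eta\max_{j\ne i}\|z_j\|^2.$$

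Take $\eta=\min\{1,\varepsilon^2/(8m^2b^2)\}$. ∎

## APPENDIX B. TWO RESULTS ON FREE GROUPS

These known results are used only in Theorem 2.5. Let $\mathbb F$ be the free group on $a_1,\dots,a_p$, and let $u(w)$ denote left translation by $w$ on $\ell^2(\mathbb F)$.

**Lemma B1.** *Let $U_1,\dots,U_p$ be independent Haar matrices in $O(s)$. For every fixed noncommutative polynomial $P$ in $p$ variables and their inverses,*

$$\|P(U_1,\dots,U_p)\|\longrightarrow\|P(u(a_1),\dots,u(a_p))\|$$

*in probability as $s\to\infty$.*

*Proof.* See Collins and Male (2014). A quantitative form of the upper bound, which is all that we use, is given by Chen, Garza-Vargas, and van Handel (2024). ∎

**Lemma B2.** *If the coefficients $\alpha_w$ are supported on reduced words of length $t$, then*

$$\Big\|\sum_w\alpha_wu(w)\Big\|\le(t+1)\Big(\sum_w|\alpha_w|^2\Big)^{1/2}.$$

*Proof.* See Haagerup (1979, Lemma 1.4). ∎
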